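\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vecn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Optimal 3-profile Sparsifiers:\\ Sub-Gaussian Estimation from a Uniform Edge Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many edges of a graph can be discarded at random before its $3$-profile is lost. We replace the usual rescaled subgraph count by a trimmed count, computed by a convex program on the sample. For every graph, every fixed pattern and every sampling probability $p\le1/2$, the trimmed count is within $O(\sqrt L)$ standard deviations of the truth with probability $1-e^{-L}$. The rescaled count does not have this property. We obtain $3$-profile sparsifiers under weaker conditions than were known, even for triangles alone, and we show that no estimator can relax any of these conditions by more than a constant factor.

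We also settle the additive problem. Estimating the $3$-profile of every $n$-vertex graph within $\epsilon\binom n3$, with probability $1-e^{-L}$, becomes possible when $p$ reaches the order
$L/(\epsilon n)^2+\min\{(L/\epsilon^2)^{1/3},\epsilon^{-2}\}/n$, and not before.
\end{abstract}

\section*{Categories and Subject Descriptors}
G.2.2 [\textbf{Graph Theory}]: Graph Algorithms; G.3 [\textbf{Probability and Statistics}]
\section*{Keywords}
3-profiles; Edge Sampling; Concentration; Minimax Lower Bounds

\section{Introduction}

Any three vertices of a graph $G(V,E)$ span $0$, $1$, $2$ or $3$ edges. Call the corresponding graphs $H_0,\dots,H_3$ (empty, edge, wedge, triangle), and let $n_i$ be the number of triples inducing $H_i$. The vector $\vecn(G)=[n_0,n_1,n_2,n_3]$ is the $3$-profile of $G$. For instance, a star with three leaves has profile $[1,0,3,0]$, and a path on four vertices has profile $[0,2,2,0]$. We write $n=|V|\ge3$ and $m=|E|$, and we let $\Delta_j$ be the largest number of induced copies of $H_j$ containing one edge.

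Suppose that each edge is kept independently with probability $p$. How small can $p$ be if the sample must yield a good estimate of $\vecn(G)$ with probability $1-\delta$? Throughout, $0<p<1$, $0<\delta\le1/100$ and $L=\log(1/\delta)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants.

Elenberg, Shanmugam, Borokhovich and Dimakis \cite[Theorem 1]{ESBD15} introduced this question. They proved that an unbiased estimator $\mathbf X$ has error at most $12\epsilon\binom n3$ with probability $1-m^{-\gamma}$, under four conditions. Their condition for triangles has the form
\begin{equation}\label{eq:old}
p\ge C\,\frac{\log^6(m^{2+\gamma})}{\epsilon^2}\max\Big\{\frac{\Delta_3}{n_3},\ \frac1{n_3^{1/3}}\Big\}.
\end{equation}
The strongest later result that we know of is due to Etgar, Gilbert, Liu and McGregor \cite[Theorem 3.3]{EGLM26}. It concerns triangles only, and gives relative error $\epsilon$ when
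\begin{equation}\label{eq:eglm}
p\ge C\max\Big\{\frac{\Delta_3L}{\epsilon^2n_3},\ \Big(\frac L{\epsilon^2n_3}\Big)^{1/3},\ \frac{L}{(\epsilon n_3)^{1/3}}\Big\}.
\end{equation}

\textbf{Contributions:} Our first contribution is an estimator with sub-Gaussian error for every subgraph count in every graph (Theorem~\ref{thm:sub}). It needs no information about $G$ beyond the sample. For triangles it removes the last term of \eqref{eq:eglm}, which lowers $p$ by a factor of up to $L^{2/3}$. It gives the corresponding conditions for the whole $3$-profile (Theorem~\ref{thm:profile}), and it applies to $k$-profiles for every $k$. We also improve the results of \cite{ESBD15} and \cite{EGLM26} for $\mathbf X$ itself (Theorem~\ref{thm:unbiased}), and show that $\mathbf X$ cannot match the new estimator.

Our second contribution is a set of matching lower bounds, valid for all estimators. Each of our conditions is tight in $n_j,\Delta_j,\epsilon$ and $\delta$ (Theorem~\ref{thm:rel}). For the additive guarantee of \cite{ESBD15}, we find the optimal error over all $n$-vertex graphs, up to a constant factor, for all $n$, $\delta$ and $p\le1/2$ (Theorem~\ref{thm:add}). Finally, one version of our estimator has the optimal leading constant as $p,\delta\to0$ (Theorem~\ref{thm:const}). For constant $\delta$, Chebyshev's inequality already gives upper bounds of the right order. What is new is the dependence on $\delta$, together with the lower bounds.

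\section{Related Work}
We group earlier work by topic and indicate which ideas we borrow.

\noindent\textbf{Graph Sub-Sampling:} Uniform edge sampling for triangles goes back to Doulion \cite{Doulion}. It was analyzed with the Kim--Vu inequality in \cite{TKM11,ESBD15}, with read-$k$ families in \cite{ESBD16}, and with the Schudy--Sviridenko inequality in \cite{EGLM26}. All of these analyses concern the unbiased estimator. Correlated sampling schemes such as \cite{PT12} can use fewer edges, and our lower bounds do not apply to them.

\noindent\textbf{Tails of Subgraph Counts:} The lower tail of a subgraph count is sub-Gaussian by Janson's inequality \cite{Janson}, and Lemma~\ref{lem:lower} adapts its proof. The upper tail is heavier because copies can cluster \cite{JOR}. Restricting to disjoint copies \cite{ET90} or deleting some copies \cite{JR04} removes this effect. The closest result to Lemma~\ref{lem:upper} is Warnke's upper tail bound for subfamilies whose overlaps are at most a prescribed number \cite[Theorem 9]{Warnke}. We use a quadratic penalty instead, let the sample choose its strength, and control both tails of the resulting statistic.

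\noindent\textbf{Robust Estimation:} Catoni \cite{Catoni} obtained sub-Gaussian mean estimates from a pair of exponential moment bounds, and we follow that plan for dependent summands. Subtracting an empirical standard deviation is familiar from \cite{MP09}, and programs that assign fractional weights to copies appear in private graph analysis \cite{KNRS}. Median-of-means estimates of degenerate $U$-statistics \cite{JL16} pay a power of $L$ that grows with the order of degeneracy.

\noindent\textbf{Minimax Bounds:} Klusowski and Wu \cite{KW18} found minimax rates for motif counts under vertex and neighborhood sampling. Our hard instances for the additive problem are high-dimensional random geometric graphs, whose excess of triangles is well known \cite{BDER}. Mao, Wu and Xu \cite{MWX26} found the detection threshold for such graphs with smooth kernels. We need a bound on the error exponent where detection is possible, and we prove it directly. The cut norm argument in our upper bound is standard \cite{Lovasz,KV19}.

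\section{Sub-Gaussian 3-profile Estimation}\label{sec:est}

Let $S\subseteq E$ be the sample. An estimator is any function of $V,S,p$ and $\delta$, possibly randomized. Fix a graph $H$ with $h\ge1$ edges and no isolated vertices. Let $\mathcal A$ be the family of edge sets of its copies in $G$, not necessarily induced, and put
\[
N_H=|\mathcal A|,\qquad a_A=p^{-h}\one[A\subseteq S],\qquad X_H=\sum_{A\in\mathcal A}a_A .
\]
Then $\E X_H=N_H$. We measure overlaps with a matrix $\kappa$, which is one of
\[
\kappa_0(A,B)=\one[A\cap B\ne\emptyset],\qquad \kappa_1(A,B)=|A\cap B| ,
\]
and we set $\sigma^2=\sum_{A,B\in\mathcal A}\kappa(A,B)p^{-|A\cap B|}$. Since $\Var X_H=\sum_{A,B}(p^{-|A\cap B|}-1)$,
\begin{equation}\label{eq:var}
\sigma^2\le\frac{\Var X_H}{1-p}\ \text{ for }\kappa_0,\qquad
\sigma^2\le\frac{h\Var X_H}{1-p}\ \text{ for }\kappa_1 .
\end{equation}
Let $\ell>5$ solve $2\ell^3e^{-\ell}=\delta$. Then $\ell=L+O(\log L)$. Also $\ell\le2L+6.2$, because $2\ell^3e^{-\ell/2}\le e^{3.1}$. The \emph{trimmed count} is
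\begin{equation}\label{eq:Z}
Z_H=\max_{0\le u\le a}\Big\{\sum_Au_A-\sqrt{2\ell\,u^\top\kappa u}\Big\},
\end{equation}
where inequalities between vectors are coordinatewise. Only sampled copies can receive weight, so $Z_H$ is an estimator. For $\kappa_1$ we have $u^\top\kappa_1u=\sum_e(\sum_{A\ni e}u_A)^2$. In that case \eqref{eq:Z} is a second-order cone program with one variable per sampled copy, and it can be solved to any prescribed accuracy in polynomial time. We make no such claim for $\kappa_0$, which we use only to obtain the best constant.

The analysis needs one classical tool.

\begin{prop}[Harris \cite{Harris}]\label{prop:harris}
If $f$ and $g$ are nonincreasing functions of finitely many independent Bernoulli variables, then $\E[fg]\ge\E f\,\E g$.
\end{prop}

\begin{theorem}[Sub-Gaussian subgraph counts]\label{thm:sub}
For all $G,H,p,\delta$ and either choice of $\kappa$, with probability at least $1-\delta$,
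\[
-\sqrt{8\ell}\,\sigma\ \le\ Z_H-N_H\ \le\ \sigma .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sub}. The upper tail comes from comparing \eqref{eq:Z} with the generating function of edge-disjoint families of copies. The lower tail comes from Proposition~\ref{prop:harris}.
\end{proof}

We now return to the $3$-profile. Let $N_1,N_2,N_3$ be the numbers of edges, two-edge paths and triangles. Then $(n-2)N_1=n_1+2n_2+3n_3$ and $N_2=n_2+3n_3$, so
\begin{equation}\label{eq:inv}
\begin{aligned}
n_0&=\tbinom n3-(n-2)N_1+N_2-N_3,&\qquad n_2&=N_2-3N_3,\\
n_1&=(n-2)N_1-2N_2+3N_3,& n_3&=N_3 .
\end{aligned}
\end{equation}
Substituting the three rescaled counts $X_H$ into \eqref{eq:inv} gives the estimator $\mathbf X=[X_0,\dots,X_3]$ of \cite{ESBD15}. We define $\mathbf Z=[Z_0,\dots,Z_3]$ by substituting the three trimmed counts, each computed with $\kappa_1$ and failure probability $\delta/3$. Below, a sum over $j\ge i$ ranges over $\max\{i,1\}\le j\le3$. Put
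\[
v_i=\sum_{j\ge i}n_j\Big(\frac{\Delta_j}p+\frac1{p^j}\Big).
\]

\begin{theorem}[Optimal $3$-profile sparsifiers]\label{thm:profile}
For all $G,p,\delta$, with probability at least $1-\delta$,
\[
|Z_i-n_i|\le102\sqrt{Lv_i}\qquad(i=0,1,2,3).
\]
On this event, $|Z_i-n_i|\le\epsilon\sum_{j\ge i}n_j\le\epsilon\binom n3$, provided that every $j\ge\max\{i,1\}$ with $n_j>0$ satisfies
\begin{equation}\label{eq:cond}
p\ge C\max\Big\{\frac{\Delta_jL}{\epsilon^2n_j},\ \Big(\frac L{\epsilon^2n_j}\Big)^{1/j}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\Delta_j(e)$ count the induced copies of $H_j$ containing the edge $e$. Then $\sum_e\Delta_j(e)=jn_j$ and $\sum_j\Delta_j(e)=n-2$. Also $e$ lies in $w(e)=\Delta_2(e)+2\Delta_3(e)$ two-edge paths. Distinct paths, or distinct triangles, share at most one edge. The three values of $\sigma$ therefore satisfy
\begin{align*}
(n-2)^2\sigma_1^2&=\frac1p\sum_e\Big(\sum_j\Delta_j(e)\Big)^2\le9v_1,\\
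\sigma_2^2&\le\frac{2N_2}{p^2}+\frac1p\sum_ew(e)^2\le24v_2,\qquad
\sigma_3^2\le\frac{3n_3}{p^3}+\frac1p\sum_e\Delta_3(e)^2\le3v_3 .
\end{align*}
With failure probability $\delta/3$ we have $\ell\le2L+8.4\le4L$. Since $v_3\le v_2\le v_1=v_0$, Theorem~\ref{thm:sub} and \eqref{eq:inv} give
\[
|Z_i-n_i|\le\sqrt{32L}\,(3+2\sqrt{24}+3\sqrt3)\sqrt{v_i}\le102\sqrt{Lv_i}.
\]
For $C\ge1$, condition \eqref{eq:cond} bounds the $j$th term of $Lv_i$ by $2\epsilon^2n_j^2/C$. So $C=2\cdot102^2$ suffices.
\end{proof}

Compared with \eqref{eq:old}, the factor multiplying $n_3^{-1/3}$ drops from $\epsilon^{-2}\log^6(m^{2+\gamma})$ to $\epsilon^{-2/3}L^{1/3}$. The condition on $n_0$ in \cite{ESBD15} disappears. The error no longer scales with the number of empty triples, which dominate $\binom n3$ in a sparse graph.

The same method handles the $k$-profile $\vecn_k(G)$, which lists the induced counts of all $k$-vertex graphs $J$.

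\begin{cor}
For fixed $k\le n$, let $(X_J)$ be the unbiased estimator of $\vecn_k(G)$. There is a polynomial-time estimator $\mathbf Z$ such that, with probability at least $1-\delta$,
\[
\|\mathbf Z-\vecn_k(G)\|_\infty\le C_k\sqrt{L\max_J\Var X_J/(1-p)} .
\]
\end{cor}
\begin{proof}
Let $s_J$ count all subgraphs of $G$ isomorphic to $J$. Then $s=M\vecn_k(G)$ for a unitriangular matrix $M$ depending only on $k$. If $J$ has no edges, $s_J$ is known. Otherwise $s_J=\binom{n-r}{k-r}N_H$, where $H$ is formed by the $r$ non-isolated vertices of $J$. Estimate each $N_H$ by $Z_H$, dividing $\delta$ equally, and apply $M^{-1}$. The unbiased estimator of $s$ is $M(X_J)$, whose coordinates have variance at most $C_k\max_J\Var X_J$. Now use Theorem~\ref{thm:sub} and \eqref{eq:var}.
\end{proof}

Theorem~\ref{thm:sub} also improves the guarantee for the original estimator.

\begin{theorem}[The unbiased estimator]\label{thm:unbiased}
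With probability at least $1-\delta$, for $i=0,1,2,3$,
\[
|X_i-n_i|\lesssim\sqrt{Lv_i}+\frac Lp\sum_{j\ge i}\Delta_j+\frac{L^2}{p^2}+\frac{L^{3/2}}{p^3}.
\]
Hence, for $\epsilon\le1$ and $n_3>0$, the second conclusion of Theorem~\ref{thm:profile} holds for $\mathbf X$, with a larger $C$, if in addition
\begin{equation}\label{eq:extra}
p\ge C\max\Big\{\frac L{(\epsilon n_3)^{1/2}},\ \frac{L^{1/2}}{(\epsilon n_3)^{1/3}}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unbiased}.
\end{proof}

Whenever \eqref{eq:eglm} can be met, both terms of \eqref{eq:extra} are smaller than its last term. Some extra condition is unavoidable for $\mathbf X$. To see this, fix $\epsilon$ and $C\ge1$, and for large $s$ let $p=s^{-1/2}$ and $L=s^2\log s$. Let $G$ consist of $K_s$ and enough disjoint triangles to make $n_3=\lceil C^3L/(\epsilon^2p^3)\rceil$. Then \eqref{eq:cond} holds for $j=3$. However, the whole clique is sampled with probability $p^{\binom s2}>\delta$, and then $X_3/n_3\ge\binom s3/(p^3n_3)\to\infty$.

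\section{Optimal Sampling Probability}\label{sec:lower}

In this section we bound the performance of all estimators, regardless of running time. The \emph{minimax error} of a statistic on a class of graphs is the infimum of all $g$ for which some estimator has error at most $g$, with probability at least $1-\delta$, on every graph in the class.

\subsection{Relative Error}
Let $\mathcal C_j(N,D)$ be the class of graphs with $N\le n_j\le2N$, $\Delta_j\le D$, and $n_i=0$ for $i>j$. Here $1\le D\le N$ are integers. For $j=2$ we assume $D^2\le N$. For $j=1$ we assume that $D$ divides $N$ and that $N\le D^2/4$. (Triangle-free graphs have $\Delta_2^2\lesssim n_2$, and matchings have $n_1=m\Delta_1\lesssim\Delta_1^2$.)

\begin{theorem}[Each condition is tight]\label{thm:rel}
For $p\le1/2$ and $j=1,2,3$, the minimax error of $n_j$ on $\mathcal C_j(N,D)$ is
\[
\asymp\min\Big\{N,\ \sqrt{LN\big(D/p+1/p^j\big)}\Big\}.
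\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rel}.
\end{proof}

Thus, for $\epsilon\le c$, relative error $\epsilon$ on this class requires \eqref{eq:cond} with $(n_j,\Delta_j)=(N,D)$, up to the value of $C$.

\subsection{Additive Error}
Let $\epsilon^*\binom n3$ be the minimax error of $\vecn(G)$, in the norm $\|\cdot\|_\infty$, on all $n$-vertex graphs. The graphs used for Theorem~\ref{thm:rel} have too few triangles to determine $\epsilon^*$. We use dense geometric graphs instead, together with two facts about Gaussian vectors.

\begin{prop}[Maurey--Pisier \cite{Pisier}; Davidson--Szarek \cite{DS}]\label{prop:gauss}
(a) Let $\xi,\xi'$ be independent standard Gaussian vectors, and let $f$ be smooth with bounded gradient. Then $\E e^{f(\xi)-\E f(\xi)}\le\E e^{\frac\pi2\langle\nabla f(\xi),\xi'\rangle}$.

(b) If $R\le n$, an $n\times R$ matrix $x$ of independent standard Gaussians satisfies $\Prb(\|x\|_\op>3\sqrt n)\le e^{-n/2}$.
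\end{prop}

\begin{theorem}[The additive problem]\label{thm:add}
For all $n\ge3$, $p\le1/2$ and $\delta\le1/100$,
\[
\epsilon^*\asymp\min\Bigg\{1,\ \sqrt{\frac L{n^2p}}+\min\bigg\{\sqrt{\frac L{(np)^3}},\ \frac1{\sqrt{np}}\bigg\}\Bigg\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:add}. The lower bound hides extra triangles in a geometry whose dimension is of order $\min\{\sqrt L,np\}$.
\end{proof}

Solving for $p$, we find that accuracy $\epsilon\le c$ is attainable if $Cp^*\le p\le1/2$ and unattainable if $p\le\min\{cp^*,1/2\}$, where
\[
p^*=\frac L{\epsilon^2n^2}+\frac1n\min\Big\{\Big(\frac L{\epsilon^2}\Big)^{1/3},\ \frac1{\epsilon^2}\Big\}.
\]
The estimator $\mathbf Z$ reaches this threshold when $L\le\epsilon^{-4}$. For larger $L$ we use a graph closest to the rescaled sample in cut norm, found by exhaustive search. With $\delta=m^{-\gamma}$ and $\gamma$ fixed, $p=O(1/(\epsilon^2n))$ suffices for every graph. In contrast, \eqref{eq:old} never allows $p$ below $\log^6m/(\epsilon^2n)$.

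\subsection{The Leading Constant}
Let $Q$ be the standard Gaussian upper tail function, and let $Q(z_\delta)=\delta$.

\begin{theorem}[Optimality for every pattern]\label{thm:const}
Fix $p$, $\delta$, a connected $H$, and any graph $G$ containing $H$. Let $G_t$ consist of $t$ disjoint copies of $G$, and compute $\sigma(G_t)$ with $\kappa_0$. Suppose that an estimator of $N_H$ has its error in a fixed interval $I_t$, with probability at least $1-\delta$, on every spanning subgraph of $G_t$. Then
\[
\liminf_{t\to\infty}|I_t|/\sigma(G_t)\ge2z_\delta\sqrt{1-p}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:const}.
\end{proof}

Deleting edges cannot increase $\sigma$, so Theorem~\ref{thm:sub} provides such an interval of length $(\sqrt{8\ell}+1)\sigma(G_t)$. As $\delta\to0$, we have $\sqrt{8\ell}+1\sim2z_\delta$.

\section{Conclusions}
Trimming overlapping copies gives a sub-Gaussian estimate of every subgraph count from a uniform edge sample. For $3$-profiles, our upper and lower bounds fix the worst-case sampling probability up to a constant factor, both in terms of $(n_j,\Delta_j)$ and in terms of $n$ alone.

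Several questions remain. We do not know whether the optimal constant can be reached in polynomial time for every pattern, or with an error interval centered at zero when $\sigma$ is unknown. We also do not know the analogue of Theorem~\ref{thm:add} for $k\ge4$.

\appendix
\section{Proof of Theorem \ref{thm:sub}}\label{app:sub}
Write $N=N_H$. If $N=0$ then $Z_H=0$, so assume $N\ge1$, and hence $\sigma>0$. For $\theta\ge0$ define
\[
q(z)=\sum_Az_A-\tfrac12z^\top\kappa z,\qquad F(\theta)=\max_{0\le z\le\theta a}q(z).
\]
The ratio $F(\theta)/\theta=\max_{0\le u\le a}\{\sum_A u_A-\frac\theta2u^\top\kappa u\}$ is nonincreasing in $\theta$. Since $\inf_{\theta>0}(\theta y/2+\ell/\theta)=\sqrt{2\ell y}$ for $y\ge0$,
\begin{equation}\label{eq:sup}
Z_H=\sup_{\theta>0}\frac{F(\theta)-\ell}\theta .
\end{equation}
We first bound the two exponential moments of $F$.

\begin{lem}\label{lem:upper}
$\E e^{F(\theta)}\le e^{\theta N}$.
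\end{lem}
\begin{proof}
For $z\ge0$ let $\Phi(z)=\sum_{\mathcal M}\prod_{A\in\mathcal M}z_A$. The sum is over all families $\mathcal M\subseteq\mathcal A$ of pairwise disjoint sets, including the empty family. The derivative $\partial_A\Phi$ is the same sum restricted to families whose members are disjoint from $A$. Splitting a family into the members that meet $A$ and the rest gives
\[
\Phi(z)\le\partial_A\Phi(z)\prod_{B:\,B\cap A\ne\emptyset}(1+z_B)\le\partial_A\Phi(z)\,e^{(\kappa z)_A}.
\]
Therefore
\[
\frac d{ds}\log\Phi(sz)\ge\sum_Az_Ae^{-s(\kappa z)_A}\ge\sum_Az_A-s\,z^\top\kappa z .
\]
Integrating over $[0,1]$ yields $\log\Phi(z)\ge q(z)$. As $\Phi$ is increasing, $e^{F(\theta)}\le\Phi(\theta a)$. The variables $a_A$ of a disjoint family are independent with mean $1$. So $\E\Phi(\theta a)=\sum_{\mathcal M}\theta^{|\mathcal M|}\le(1+\theta)^N\le e^{\theta N}$.
\end{proof}

\begin{lem}\label{lem:lower}
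$\E e^{-F(\theta)}\le e^{-\theta N+\theta^2\sigma^2}$.
\end{lem}
\begin{proof}
Let $r_A=(\kappa a)_A$, so that $\sum_A\E[r_A\mid A\subseteq S]=\sigma^2$. Let $F_A$ be $F$ computed from the sample $S\setminus A$. Each of $r_A$, $F$ and $F_A$ is nondecreasing in $S$.

Decreasing coordinates of $z\ge0$, while keeping them nonnegative, lowers $q(z)$ by at most the total decrease. This has two consequences. First, $0\le F(\theta+\eta)-F(\theta)\le\eta X_H$ for $\eta>0$, so $F$ is Lipschitz. Second, setting to zero the coordinates of a maximizer whose sets meet $A$ shows that
\begin{equation}\label{eq:FA}
F_A(\theta)\le F(\theta)\le F_A(\theta)+\theta r_A .
\end{equation}

Let $z$ be a maximizer at $\theta$, and add $\eta a_A$ to each coordinate with $\theta r_A<1$. The new vector is feasible at $\theta+\eta$. Since $\partial_Aq(z)=1-(\kappa z)_A\ge1-\theta r_A$, letting $\eta\to0$ gives
\[
F'(\theta)\ge\sum_Aa_A(1-\theta r_A)_+
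\]
wherever the derivative exists.

Put $\psi(\theta)=\E e^{-F(\theta)}$ and $g(y)=(1-y)_+e^{-y}$. On $[0,\infty)$ the function $g$ is nonnegative, nonincreasing and at least $1-2y$. The sample space is finite, so for almost every $\theta$,
\begin{align*}
-\psi'(\theta)&\ge\sum_A\E\big[g(\theta r_A)\,e^{-F_A(\theta)}\mid A\subseteq S\big]\\
&\ge\sum_A\E\big[g(\theta r_A)\mid A\subseteq S\big]\,\E e^{-F_A(\theta)}
\ \ge\ (N-2\theta\sigma^2)\,\psi(\theta).
\end{align*}
The first and third steps use \eqref{eq:FA}. The second is Proposition~\ref{prop:harris} for the edges outside $A$. Integrating $(\log\psi)'$ from $\psi(0)=1$ proves the lemma.
\end{proof}

\noindent\textbf{Lower tail:} Take $\theta=\sqrt{2\ell}/\sigma$. By Lemma~\ref{lem:lower} and Markov's inequality, $F(\theta)\ge\theta N-\theta^2\sigma^2-\ell$ except with probability $e^{-\ell}$. Then \eqref{eq:sup} gives $Z_H\ge N-\theta\sigma^2-2\ell/\theta=N-\sqrt{8\ell}\,\sigma$.

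\noindent\textbf{Upper tail:} Here all values of $\theta$ must be handled together. Let $\Lambda(\theta)=F(\theta)-\theta N$ and $\varphi(y)=e^y-1-y\ge0$. We have $\E e^{\Lambda(\theta)}\le1$ by Lemma~\ref{lem:upper}, and $\E\Lambda(\theta)\ge\E q(\theta a)-\theta N=-\theta^2\sigma^2/2$. Hence
\begin{equation}\label{eq:phi}
\E\varphi(\Lambda(\theta))\le\theta^2\sigma^2/2 .
\end{equation}
Let $\theta_j=(\ell/\sigma)(1-1/\ell)^j$ for $j\ge0$. If $Z_H>N+\sigma$, then \eqref{eq:sup} provides a $\theta$ with $\Lambda(\theta)>\ell+\theta\sigma$. Recall that $\Lambda(\theta)/\theta$ is nonincreasing. If $\theta\ge\theta_0$, then $\Lambda(\theta_0)>\theta_0\sigma=\ell$. If $\theta_j\le\theta<\theta_{j-1}$, then $\Lambda(\theta_j)>(\theta_j/\theta)\ell\ge\ell-1$. In both cases some $\Lambda(\theta_j)$ exceeds $\ell-1$.

For $\ell\ge5$ we have $\varphi(\ell-1)=e^{\ell-1}-\ell\ge e^\ell/3$. So \eqref{eq:phi} and Markov's inequality give
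\[
\Prb(Z_H>N+\sigma)\le\tfrac32e^{-\ell}\sum_{j\ge0}\theta_j^2\sigma^2\le\tfrac32\ell^3e^{-\ell}.
\]
The two failure probabilities sum to at most $2\ell^3e^{-\ell}=\delta$. \qed

\section{Proof of Theorem \ref{thm:unbiased}}\label{app:unbiased}
Assume $m\ge1$. Let $H$ be the edge, the two-edge path or the triangle, and use $\kappa_1$. Let $\Psi=\sum_e(\sum_{A\ni e}\one[A\subseteq S])^2$. Since $u=a$ is feasible in \eqref{eq:Z},
\begin{equation}\label{eq:sand}
Z_H\le X_H\le Z_H+p^{-h}\sqrt{2\ell\Psi}.
\end{equation}
We bound $\Psi$ by the moment method of \cite{JOR}. Put $r=\lceil L\rceil+2$, $K=5r$, and
\[
M=\max_{T\subseteq E,\ |T|\le K}\E[\Psi\mid T\subseteq S].
\]
The variable $\Psi$ is a sum of indicators $\one[B\subseteq S]$ with $|B|\le5$. Expanding $\Psi^r$ and summing over one factor at a time gives $\E\Psi^r\le M^r$. Hence $\Prb(\Psi>eM)\le e^{-r}\le\delta/6$.

Fix $T$, and let $c_e=\sum_{A\ni e}\Prb(A\setminus\{e\}\subseteq S\mid T\subseteq S)$. Distinct copies through $e$ share no other edge, so
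\[
\E[\Psi\mid T\subseteq S]\le p\sum_{e\in E}(c_e+c_e^2)+\sum_{e\in T}(1+2c_e^2).
\]
Let $b_e\le K$ be the number of edges of $T\setminus\{e\}$ that lie in a common copy with $e$.

\noindent\textbf{Edges:} Here $c_e=1$, so $M\lesssim pm+K$.

\noindent\textbf{Paths:} Let $w=\Delta_2+2\Delta_3$. Then $c_e\le pw(e)+b_e$ and $\sum_eb_e\le Kw$. Thus
\[
M\lesssim p^4v_2+pK^2w+Kp^2w^2+K^3\lesssim p^4v_2+Kp^2w^2+K^3 .
\]

\noindent\textbf{Triangles:} Let $g_e$ count the triangles through $e$ whose other two edges are in $T$. Then $c_e\le p^2\Delta_3(e)+pb_e+g_e$ and $\sum_eb_e\le2K\Delta_3$. If $W$ is the adjacency matrix of $T$, then $\sum_eg_e\le\sum_eg_e^2\le\operatorname{tr}W^4\le(\operatorname{tr}W^2)^2\le4K^2$. Thus
\begin{align*}
M&\lesssim p^6v_3+p^2K\Delta_3+p^3K^2\Delta_3+Kp^4\Delta_3^2+p^2K^3+K^2\\
&\lesssim p^6v_3+Kp^4\Delta_3^2+p^2K^3+K^2 .
\end{align*}
In the last two cases, the mixed terms were absorbed by the AM--GM inequality.

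Apply Theorem~\ref{thm:sub} with $\delta/6$ to each pattern, and use \eqref{eq:sand} with $K,\ell\lesssim L$. With probability at least $1-\delta$, the errors in $(n-2)N_1$, $N_2$ and $N_3$ are at most constant multiples of
\[
\sqrt{Lv_1}+\frac{(n-2)L}p,\qquad
\sqrt{Lv_2}+\frac{Lw}p+\frac{L^2}{p^2},\qquad
\sqrt{Lv_3}+\frac{L\Delta_3}p+\frac{L^2}{p^2}+\frac{L^{3/2}}{p^3}.
\]
Since $n-2\le\Delta_1+\Delta_2+\Delta_3$, the first claim follows from \eqref{eq:inv}. For the second, \eqref{eq:cond} controls $\sqrt{Lv_i}$ as before and gives $L\Delta_j/p\le\epsilon^2n_j/C$. Condition \eqref{eq:extra} bounds each of the last two terms by $\epsilon n_3/C$. \qed

\section{Proof of Theorem \ref{thm:rel}}\label{app:rel}
We begin with a form of the standard two-prior argument.

\begin{lem}\label{lem:test}
Let $\pi_0$ be a probability measure, and $\pi_1$ a measure of mass at most $1$, on a class of graphs with vertex set $V$. Let $P_0,P_1$ be the resulting measures on samples, and let $\chi=\sum_SP_1(S)^2/P_0(S)$. Suppose that a statistic $f$ and numbers $b$ and $g>0$ satisfy
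\[
\pi_0(f>b)\le\delta,\qquad\pi_1(f\ge b+2g)\ge\tfrac12,\qquad\chi\le e^{L/2}.
\]
Then the minimax error of $f$ on the class is at least $g$.
\end{lem}
\begin{proof}
Suppose that an estimator has error less than $g$ with probability at least $1-\delta$ on each graph. Let $\phi(S)$ be the probability that it outputs at least $b+g$. Then $\sum\phi P_0\le2\delta$ and $\sum\phi P_1\ge0.495$. By Cauchy--Schwarz, $0.495^2\le2\delta\chi\le2\sqrt\delta\le0.2$, which is false.
\end{proof}

\begin{lem}\label{lem:marked}
Let $p\le1/2$. Suppose that a graph has $t\ge1$ marked edges, and that deleting any $r$ of them lowers $f$ by at least $Dr$. On the graphs obtained by deleting marked edges, the minimax error of $f$ is at least $cD\min\{t,\sqrt{Lt/p}\}$.
\end{lem}
\begin{proof}
Under $\pi_0$ delete nothing. Under $\pi_1$ delete each marked edge independently with probability $\eta=\min\{1,\sqrt{L/(4pt)}\}$. Then $\chi=(1+\eta^2p/(1-p))^t\le e^{L/2}$. We have $\eta t\ge1$, and a binomial variable is at least the integer part of its mean with probability at least $1/2$. So at least $\eta t/2$ edges are deleted with probability at least $1/2$. Apply Lemma~\ref{lem:test} to $-f$ with $g=D\eta t/4$.
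\end{proof}

\begin{lem}\label{lem:parity}
Let $p\le1/2$ and $j\in\{2,3\}$. Suppose that $t\ge1$ specified components of a graph are copies of $H_j$. On the graphs obtained by deleting edges from these components, the minimax error of $n_j$ is at least $c\min\{t,\sqrt{Lt/p^j}\}$.
\end{lem}
\begin{proof}
If $t<216L$ or $p^j>1/432$, mark one edge per component and use Lemma~\ref{lem:marked}. Otherwise put $\eta=\min\{1,\sqrt{L/(2tp^j)}\}$ and $\mu=t2^{-j}$, so that $\mu\eta^2\ge27L$.

Choose the edge indicators $y\in\{0,1\}^j$ independently for each component. Under $\pi_0$ they are uniform. Under $\pi_1$ they have probabilities $2^{-j}(1+\eta\prod_i(2y_i-1))$. In one component, the two laws of the sample differ at $s\in\{0,1\}^j$ by $\eta(p/2)^j\prod_i(2s_i-1)$. Hence
\[
\chi=\Big(1+\eta^2\Big(\frac p{2-p}\Big)^j\Big)^t\le e^{L/2}.
\]
Up to an additive constant, $n_j$ is the number of intact components. This number is binomial, with mean $\mu$ under $\pi_0$ and $\mu(1+\eta)$ under $\pi_1$. Under $\pi_0$ it exceeds $\mu(1+\eta/3)$ with probability at most $e^{-\mu\eta^2/27}\le\delta$, by the Chernoff bound. Under $\pi_1$ it falls below $\mu(1+2\eta/3)$ with probability at most $18/(\mu\eta^2)\le1/2$, by Chebyshev's inequality. Apply Lemma~\ref{lem:test} with $g=\mu\eta/6$.
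\end{proof}

The upper bound in Theorem~\ref{thm:rel} follows from Theorem~\ref{thm:profile} and from the constant estimator $N$. For the lower bound, we treat the two terms under the square root separately. The term $D/p$ comes from Lemma~\ref{lem:marked}, applied to the following graphs.
\begin{itemize}
\item For $j=3$, take the disjoint union of $N$ triangles and $\lfloor N/D\rfloor$ books. A book consists of $D$ triangles on a common edge, which we mark.
\item For $j=2$, take the disjoint union of $N$ wedges and $\lfloor N/D^2\rfloor$ stars with $D+1$ edges, and mark all star edges. Deleting $r$ of them destroys at least $rD/2$ wedges.
\item For $j=1$, take a matching of $2N/D$ edges on $D+2$ vertices, and mark half of them.
\end{itemize}
In each case $t\ge N/(2D)$, and all the resulting graphs lie in $\mathcal C_j(N,D)$. For $j=2,3$, the term $1/p^j$ comes from Lemma~\ref{lem:parity}, applied to $2N$ disjoint copies of $H_j$ with $t=N$. For $j=1$, that term is at most $D/p$. \qed

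\section{Proof of Theorem \ref{thm:add}}\label{app:add}
Write $d=np$.

\subsection{Upper Bound}
Trivially $\epsilon^*\le1$. Since $v_1\le\binom n3(n/p+p^{-3})$, Theorem~\ref{thm:profile} gives $\epsilon^*\lesssim\sqrt{L/(nd)}+\sqrt{L/d^3}$. It remains to show that $\epsilon^*\lesssim\zeta:=\sqrt{(n+L)/(nd)}$, and we may assume $\zeta\le1$.

Let $\|M\|_\square=\max_{I,J\subseteq V}|\sum_{u\in I,v\in J}M_{uv}|$, and let $W,W_S$ be the adjacency matrices of $G$ and of the sample. For fixed $I,J$, the corresponding sum for $W_S/p-W$ consists of independent centered terms, one per edge. They are bounded by $2/p$ and have total variance at most $2n^2/p$. Bernstein's inequality and a union bound over the $4^n$ pairs $(I,J)$ give $\|W_S/p-W\|_\square\lesssim n^2\zeta$ with probability at least $1-\delta$.

Output the profile of a graph whose adjacency matrix $W'$ minimizes $\|W_S/p-W'\|_\square$. On the event above, $\|W-W'\|_\square\lesssim n^2\zeta$. Each $6n_i$ is a sum of at most three expressions $\sum_{u,v,w}M^1_{uv}M^2_{vw}M^3_{wu}$, where every $M^k$ is the adjacency matrix of $G$ or of its complement. Replace the factors one at a time by their counterparts for $W'$. For each value of the vertex absent from the replaced factor, the change is a sum of $\pm(W-W')$ over a rectangle. So each $n_i$ changes by at most $\frac32n\|W-W'\|_\square\lesssim n^3\zeta$.

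\subsection{Lower Bound}
Since $(n-2)m=n_1+2n_2+3n_3$, an estimate of the profile within $\epsilon\binom n3$ gives $m$ within $2\epsilon\binom n2$. Lemma~\ref{lem:marked}, applied to $K_n$ with every edge marked, therefore shows that
\begin{equation}\label{eq:low1}
\epsilon^*\ge c\min\{1,\sqrt{L/(nd)}\}.
\end{equation}
It remains to prove that
\begin{equation}\label{eq:low2}
\epsilon^*\ge c\min\{1,\sqrt{L/d^3},\,d^{-1/2}\}.
\end{equation}
This follows from \eqref{eq:low1} if $d\ge\sqrt n$, or if $n$ is below an absolute constant. Next, $\epsilon^*$ is nonincreasing in $\delta$. It is also nonincreasing in $p$, because a sample can be thinned. So if $d<1$ we may raise $p$ to $1/n$, and if then $L>5d^2$ we may lower $L$ to $5d^2$. Neither step changes the right side of \eqref{eq:low2}.

We therefore assume that $n$ is large, $1\le d\le\sqrt n$, and $L\le5d^2$. Set
\[
R=\lfloor\min\{\sqrt L,d\}\rfloor,\qquad\lambda=\tfrac1{10}\sqrt{R/d}.
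\]
Then $1\le R\le d$ and $R^2\le L\le20R^2$. It suffices to show that $\epsilon^*\ge cR/d^{3/2}$.

Let $\pi_0$ be the law of $G(n,1/2)$. For the second measure, let $x$ be an $n\times R$ standard Gaussian matrix with rows $x_u$, and put
\[
b_{uv}(x)=\sin\big(\langle x_u,x_v\rangle/\sqrt R\big).
\]
Given $x$, include each pair $uv$ independently with probability $(1+\lambda b_{uv})/2$. Call this the geometric graph, and define
\[
\pi_1(G)=\Prb\big(\text{the geometric graph is }G\text{ and }\|x\|_\op\le3\sqrt n\big).
\]
The next two lemmas show that this graph has extra triangles, and that its sample is nevertheless hard to recognize.

\begin{lem}\label{lem:tau}
$\tau:=\E[b_{12}b_{23}b_{13}]\ge1/(50\sqrt R)$.
\end{lem}
\begin{proof}
Let $t_1,t_2,t_3$ be the arguments of the three sines, and let $t$ be their sum. Then
\[
4\sin t_1\sin t_2\sin t_3=\sum_i\sin(t-2t_i)-\sin t .
\]
Negating one row $x_u$ negates two of the $t_i$, so each $t-2t_i$ has the law of $-t$. Hence $\tau=-\E\sin t$.

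Put $s=R^{-1/2}$. The quadratic form $\xi_1\xi_2+\xi_2\xi_3+\xi_1\xi_3$ has eigenvalues $1,-\frac12,-\frac12$, so
\[
\E e^{it}=\big((1-2is)^{-1/2}(1+is)^{-1}\big)^R .
\]
This number has modulus $(1+4/R)^{-R/4}(1+1/R)^{-R/2}\ge e^{-3/2}$. Its argument is $-\omega$, where
\[
\omega=R\big(\arctan s-\tfrac12\arctan2s\big)=R\int_0^s\frac{3y^2\,dy}{(1+y^2)(1+4y^2)}\in\Big[\frac s{10},\,s\Big].
\]
As $s\le1$, we get $\tau\ge e^{-3/2}\sin(s/10)\ge s/50$.
\end{proof}

\begin{lem}\label{lem:chi}
For these $\pi_0$ and $\pi_1$, we have $\chi\le e^{R^2/4}$.
\end{lem}
\begin{proof}
Let $y$ be an independent copy of $x$, and let $\mathcal E$ be the event that both have operator norm at most $3\sqrt n$. Put $\rho=\lambda^2p/(2-p)\le R/(100n)$. The pairs appear in the sample independently, with probability $p/2$ under $\pi_0$ and with probability $p(1+\lambda b_{uv})/2$ given $x$. Hence
\[
\chi=\E\Big[\one_{\mathcal E}\prod_{u<v}\big(1+\rho\,b_{uv}(x)b_{uv}(y)\big)\Big]
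\le\E\Big[\one_{\mathcal E}\exp\Big(\rho\sum_{u<v}b_{uv}(x)b_{uv}(y)\Big)\Big].
\]
A uniformly random partition $V=I\cup J$ separates each pair with probability $1/2$. By Jensen's inequality, it suffices to bound $\E[\one_{\mathcal E}e^{2\rho U}]$ for each partition, where $U=\sum_{u\in I,v\in J}b_{uv}(x)b_{uv}(y)$.

Condition on the submatrices $x_I$ and $y_J$. On $\mathcal E$ both have operator norm at most $3\sqrt n$. We assume this and discard the indicator. The remaining variables $x_J$ and $y_I$ are independent standard Gaussian matrices.

Since the sine is odd, $U$ has mean zero in $x_J$ for fixed $y_I$. Proposition~\ref{prop:gauss}(a), applied in $x_J$, bounds $\E e^{2\rho U}$ by the same expression with each $b_{uv}(x)$ replaced by
\[
\frac\pi2\cos\Big(\frac{\langle x_u,x_v\rangle}{\sqrt R}\Big)\frac{\langle x_u,x_v'\rangle}{\sqrt R},
\]
where $x'_J$ is a fresh standard Gaussian matrix. For fixed $x_J$ and $x'_J$, the new exponent has mean zero in $y_I$. Applying the proposition again, now in $y_I$, gives
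\[
\E e^{2\rho U}\le\E e^{B(x',y')},\qquad
B(x',y')=\frac{\pi^2\rho}{2R}\sum_{u\in I,v\in J}c_{uv}\langle x_u,x'_v\rangle\langle y'_u,y_v\rangle .
\]
Here $c_{uv}$ is a product of two cosines and does not depend on $x'$ or $y'$. Also $\pi^2\rho/(2R)\le1/(20n)$.

Now fix all of $x$ and $y$, and regard $B$ as a bilinear form in $(x',y')$. By Cauchy--Schwarz,
\[
|B(x',y')|\le\frac1{20n}\Big(\sum_{u,v}\langle x_u,x_v'\rangle^2\Big)^{1/2}\Big(\sum_{u,v}\langle y'_u,y_v\rangle^2\Big)^{1/2}\le\frac9{20}\|x'\|_F\|y'\|_F .
\]
So its singular values $s_k$ are at most $9/20$. The coefficient of $x'_{vi}y'_{uj}$ is at most $|x_{ui}y_{vj}|/(20n)$ in absolute value. Since $\|x_I\|_F^2$ and $\|y_J\|_F^2$ are at most $9nR$, we get $\sum_ks_k^2\le(9R/20)^2$. Integrating over $x'$ and $y'$,
\[
\E_{x',y'}\,e^{B(x',y')}=\prod_k(1-s_k^2)^{-1/2}\le\exp\Big(\sum_ks_k^2\Big)\le e^{R^2/4}.\qedhere
\]
\end{proof}

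It remains to separate the triangle counts. Put
\[
\Gamma=\binom n3\frac{\lambda^3}{400\sqrt R}\asymp\frac{n^3R}{d^{3/2}},\qquad b=\frac18\binom n3+\frac\Gamma3,\qquad g=\frac\Gamma6 .
\]
Changing one pair changes $n_3$ by at most $n$. For large $n$, McDiarmid's inequality gives
\[
\pi_0(n_3>b)\le\exp(-c\Gamma^2/n^4)\le\exp(-c'\sqrt n\,R^2)\le\delta ,
\]
where we used $d\le\sqrt n$ and $L\le20R^2$.

In the geometric graph, a triple $uvw$ is a triangle, given $x_u$, with probability $(1+\lambda^3\E[b_{uv}b_{vw}b_{uw}\mid x_u])/8$. Indeed, every term with one or two factors $b$ is odd in $x_v$ or in $x_w$. So $\E n_3\ge\frac18\binom n3+\Gamma$, by Lemma~\ref{lem:tau}.

Disjoint triples are independent. Triples sharing only the vertex $u$ are independent given $x_u$, so their covariance is at most $\lambda^6$. There are $O(n^4)$ other pairs of triples. Therefore
\[
\frac{\Var n_3}{\Gamma^2}\lesssim\frac{\lambda^6n^5+n^4}{\Gamma^2}\lesssim\frac Rn+\frac{d^3}{R^2n^2}\lesssim n^{-1/2}.
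\]
Chebyshev's inequality and Proposition~\ref{prop:gauss}(b) now give $\pi_1(n_3\ge b+2g)\ge1/2$ for large $n$. Lemma~\ref{lem:chi} gives $\chi\le e^{L/2}$. By Lemma~\ref{lem:test}, $\epsilon^*\binom n3\ge\Gamma/6$, which proves \eqref{eq:low2}. \qed

\section{Proof of Theorem \ref{thm:const}}\label{app:const}
We use the classical local perturbation argument of asymptotic statistics \cite{vdV}. Let $\pi$ be a distribution of full support on the spanning subgraphs of $G$, and let $P$ be the law of the resulting sample. Put $\mu=\E_PX_H$ and $v=\Var_PX_H>0$.

The linear map $\pi\mapsto P$ preserves total mass. It is triangular with diagonal entries $p^{|S|}$, so it is invertible. Hence, for small $|s|$, the distribution
\[
P^s=\big(1+s(X_H-\mu)/v\big)P
\]
is the image of a probability distribution $\pi^s$, and $\pi^s\to\pi$ as $s\to0$. By unbiasedness, $\E_{\pi^s}N_H=\E_{P^s}X_H=\mu+s$.

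Fix $0<\eta<z<z_\delta$, and let $s=z\sqrt{v/t}$. Choose the subgraphs in the $t$ copies of $G$ independently, either all from $\pi^s$ or all from $\pi^{-s}$. The log likelihood ratio of the sample is
\[
\frac{2s}v\sum_{i=1}^t(X_H^{(i)}-\mu)+O(ts^3).
\]
By the central limit theorem, it converges to a Gaussian with mean $\pm2z^2$ and variance $4z^2$ under the two hypotheses. So the smallest sum of the two error probabilities of a test tends to $2Q(z)$, which exceeds $2\delta$.

Since $H$ is connected, $N_H$ is additive over the $t$ copies. By Chebyshev's inequality, it lies within $\eta\sqrt{vt}$ of $t\mu\pm z\sqrt{vt}$, except with probability $\Var_\pi N_H/(\eta^2v)+o(1)$. As $\pi$ tends to the point mass at $G$, we have $\Var_\pi N_H\to0$ and $v\to\Var_GX_H>0$. Take $\pi$ close enough that $\Var_\pi N_H/(\eta^2v)<Q(z)-\delta$.

Suppose that $|I_t|<2(z-\eta)\sqrt{vt}$ for infinitely many $t$. For these $t$, thresholding the estimator gives tests whose error sums have limit superior below $2Q(z)$. This is a contradiction. Now let $\pi$ tend to the point mass, then let $\eta\to0$ and $z\to z_\delta$. We obtain
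\[
\liminf_{t\to\infty}\frac{|I_t|}{\sqrt{t\Var_GX_H}}\ge2z_\delta .
\]
Finally, $t\Var_GX_H\ge(1-p)\sigma(G_t)^2$ by \eqref{eq:var}. \qed

\end{document}
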